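\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\deq}{\triangleq}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Card Guessing with Yes/No Feedback as Dynamic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shuffled deck contains $m$ cards of each of $n$ types. The cards are guessed one at a time, and after each guess the guesser learns only whether it was right. Diaconis, Graham, He and Spiro conjectured that, for large $n$, even a guesser who tries to be wrong is right $(1-o(1))m$ times in expectation. In this work, we treat the game as a problem of Bayesian learning for dynamic inference, and bound how far the guesses can steer the guesser's belief. This proves the conjecture for all $n$, with the optimal error term: the minimum and maximum expected scores are $m-\Theta(\sqrt m)$ and $m+\Theta(\sqrt m)$, uniformly over $n\ge2$. We then show that the two scores are $m\mp(c+o(1))\sqrt m$ when $m$ and $n$ grow at any relative rate. The constant $c$ is the same for both, is given by a Gaussian dynamic program, and lies between $0.53$ and $0.84$.
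\end{abstract}

\section{Introduction}

\subsection{Card guessing with yes/no feedback}
Consider a uniformly shuffled deck with $m$ cards of each of $n$ types. In each round a guesser names a type, the top card is discarded face down, and the guesser is told whether the guess was correct. The score is the number of correct guesses. Diaconis and Graham \cite{DG} studied this game as a model of sequential experiments in which the subject receives feedback, such as taste tests and partially randomized clinical trials. To interpret such an experiment, one must know how much the feedback alone can shift the score.

Without feedback, every strategy has expected score $m$. With yes/no feedback, let $\cP^+_{m,n}$ and $\cP^-_{m,n}$ be the largest and the smallest expected scores. Diaconis, Graham, He and Spiro \cite{DGHS} proved that $\cP^+_{m,n}\sim m$ as $m\to\infty$, when $n$ is sufficiently large in terms of $m$. They conjectured that in the same regime
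\begin{align}\label{eq:conj}
\cP^-_{m,n}\sim m .
\end{align}
Their method uses an upper bound on the conditional probability that the next card has a given type. A lower bound cannot hold in the same way, as this probability can be zero. To our knowledge, \eqref{eq:conj} has remained open, and so has the existence of a second-order constant for either score.

\subsection{Card guessing as learning for dynamic inference}
In dynamic inference \cite{Xu}, an estimate is scored for its accuracy and also influences what is observed later. Xu and Guan \cite{XG} treat the Bayesian version of this problem in three steps. They replace the loss by its posterior mean, regard the belief as a Markov chain controlled by the estimates, and use Blackwell's principle of irrelevant information to show that nothing outside this state is useful.

We apply this reformulation to card guessing, where the unknown parameter is the order of the deck and each guess decides which question about it is answered. The score becomes a function of the belief, so the problem is to find how far the guesses can steer that belief. We obtain the following results.
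\begin{itemize}
\item For all $m\ge1$ and $n\ge2$, both $m-\cP^-_{m,n}$ and $\cP^+_{m,n}-m$ lie between $\sqrt m/30$ and $2\sqrt m+\frac12\ln m+47$ (Theorem~\ref{th:uniform}). This proves \eqref{eq:conj}, with no condition on $n$.
\item There is a constant $c$ such that $\cP^\pm_{m,n}=m\pm(c+o(1))\sqrt m$ as $\min\{m,n\}\to\infty$ (Theorem~\ref{th:limit}).
\item The constant satisfies $0.53<c<0.84$ (Theorem~\ref{th:constant}). It follows that for large $m$ the maximum score is not nondecreasing in $n$ (Corollary~\ref{co:monotone}).
\end{itemize}
We characterize $c$ by dynamic programming, but do not obtain it in closed form.

\subsection{Relation to existing works}
For $n=2$ the feedback identifies the card, and the game was solved by Blackwell and Hodges \cite{BH}. The case $m=1$ was solved in \cite{DG}. The description of the posterior through counts of guesses and permanents goes back to \cite{DG,CDGM}. When every card is shown after the guess, the guesses do not affect the observations, and sharp asymptotics are available \cite{HO,OS}.

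The closest works concern the maximum score with yes/no feedback. The bound $\cP^+_{m,n}\le m+O(m^{3/4}\log m)$ for large $n$ is from \cite{DGHS}. Nie \cite{Nie} improved it to $m+O(\sqrt m)$ under the condition $n=\Omega(\sqrt m)$. Diaconis, Graham and Spiro \cite{DGS} gave strategies that shift the score by $\Omega(\sqrt m)$ when $n=\Omega(m)$. We remove both conditions on $n$, prove the matching lower bound on the minimum score, and establish the second-order limit. We borrow the pointwise bound \eqref{eq:pointwise} from \cite{DGHS} and the two-phase strategy in Appendix~\ref{ap:uniform} from \cite{DGS}.

The online model of \cite{XG} reveals the estimated quantity after each round, whereas here only one bit about it is revealed. We therefore prove the parts of the reformulation that we need. Our main additional tool is Alexandrov's inequality for permanents, known from the proof of the van der Waerden conjecture \cite{vLW}. Controlling a posterior martingale through a spectral bound on covariances is also a theme of localization methods for Markov chains \cite{CE}. The limit theorem uses Skorokhod embedding \cite{Bill}. The upper bound on $c$ combines Shepp's solution of the Brownian bridge stopping problem \cite{Shepp} with the usual relaxation of a bandit's budget constraint to its expectation \cite{Whittle}.

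\section{Overview of the guessing problem}

\subsection{Problem formulation}
Let $m\ge1$, $n\ge2$ and $T\deq mn$. The unknown parameter $W$ is a uniformly random ordering of the $T$ physical cards, and $Y_t\in\{1,\ldots,n\}$ is the type of the card in position $t$. In round $t$ the guesser makes an estimate $\wh Y_t$ and then observes $X_t\deq\I\{Y_t=\wh Y_t\}$.

\begin{definition}
A guessing strategy is a sequence of maps $\psi_t:\{0,1\}^{t-1}\to\{1,\ldots,n\}$, $t=1,\ldots,T$, with $\wh Y_t=\psi_t(X_1,\ldots,X_{t-1})$. Its score after $t$ rounds is $S_t\deq X_1+\cdots+X_t$, and
\begin{align*}
\cP^+_{m,n}\deq\max_\psi\E[S_T],\qquad \cP^-_{m,n}\deq\min_\psi\E[S_T].
\end{align*}
\end{definition}

A randomized strategy is a mixture of these, so randomization changes neither value.

Let $\F_t\deq\sigma(X_1,\ldots,X_t)$. After $t$ rounds, let $a_i(t)$ be the number of guesses of type $i$, and $k_i(t)$ the number of those that were correct. Let $\sM_i(t)$ be the set of positions where $i$ was guessed wrongly, and $b_i(t)\deq|\sM_i(t)|=a_i(t)-k_i(t)$. The positions $t+1,\ldots,T$ are called \emph{undrawn}, and their number is denoted by $f\deq T-t$. We drop the argument $t$ when it is clear. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

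\subsection{Equivalent expression of the score}
For $0\le t<T$, define the \emph{belief} $p(t)\in\R^n$ and the conditional probability of a correct guess by
\begin{align*}
p_i(t)\deq\PP[Y_{t+1}=i\mid\F_t],\qquad \hat p_{t+1}\deq p_{\wh Y_{t+1}}(t).
\end{align*}
The initial belief $p(0)$ is uniform.

\begin{lemma}\label{lm:belief}
Under any strategy, the conditional law of $W$ given $\F_t$ is invariant under permutations of the undrawn positions, and under permutations of the positions in any one set $\sM_j$. The belief $p(t)$ is a function of $(a(t),k(t))$ that does not depend on the strategy, and $(p(t))_{0\le t<T}$ is a martingale. Moreover,
\begin{align}\label{eq:score}
\E[S_T-S_t]-\frac{T-t}{n}=\sum_{s=t+1}^T\E\Big[\hat p_s-\frac1n\Big].
\end{align}
\end{lemma}

Appendix~\ref{ap:belief} contains the proof. By this lemma the game is a Markov decision process (MDP) with state $(a,k)$. Guessing $i$ earns $p_i$ in expectation, increases $a_i$ by one, and increases $k_i$ by one with probability $p_i$. The transition probabilities are ratios of permanents, which makes the exact dynamic program hard to analyze. However, \eqref{eq:score} shows that the expected score can differ from $m$ only to the extent that the belief leaves the uniform distribution.

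\section{Bounds for every deck}

\subsection{Motion of the belief}

\subsubsection{Negative correlation under the posterior}
We begin with a property that holds after every feedback sequence.

\begin{lemma}\label{lm:negative}
Let $u\ne v$ be two undrawn positions, or two positions in the same set $\sM_j(t)$. Then for every $g:\{1,\ldots,n\}\to\R$,
\begin{align*}
\Cov\big(g(Y_u),g(Y_v)\,\big|\,\F_t\big)\le0 .
\end{align*}
\end{lemma}

We derive this from Alexandrov's inequality in Appendix~\ref{ap:negative}.

\subsubsection{The belief as a slowly moving martingale}
Among $f$ exchangeable variables, the pairwise correlation is at least $-1/(f-1)$. Lemma~\ref{lm:negative} supplies the upper bound $0$. The next card is therefore only weakly correlated with any later card, and one answer about it changes the belief very little.

\begin{lemma}[One-round lemma]\label{lm:step}
Under any strategy, if $f=T-t\ge2$, then
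\begin{align*}
\E\big[\|p(t+1)-p(t)\|^2\,\big|\,\F_t\big]\le\frac{\max_i p_i(t)}{(f-1)^2}.
\end{align*}
\end{lemma}

Appendix~\ref{ap:step} contains the proof. Accumulating the increments gives the next lemma, proved in Appendix~\ref{ap:distance}.

\begin{lemma}\label{lm:distance}
Under any strategy, for $0\le t<T$ and $f=T-t$,
\begin{align*}
y_t\deq\big(\E\|p(t)-p(0)\|^2\big)^{1/2}\le\frac1{\sqrt{n(f-1/2)}}+\frac1{2f-1}.
\end{align*}
\end{lemma}

\subsubsection{The last rounds}
Summed over the last $n$ rounds, the second term in Lemma~\ref{lm:distance} is of order $\ln n$. This does not matter for the minimum score, because those rounds contribute only $1$ to the baseline $m$. For the maximum score we use the following bound instead.

\begin{lemma}\label{lm:last}
Under any strategy, $\E[\hat p_t]\le48/n$ for all $t=1,\ldots,T$.
\end{lemma}

Appendix~\ref{ap:last} contains the proof.

\subsection{Minimum and maximum scores}
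Lemmas~\ref{lm:distance} and~\ref{lm:last} bound the right side of \eqref{eq:score}, and a two-phase strategy shows that the order of the bound is correct.

\begin{theorem}\label{th:uniform}
For all $m\ge1$ and $n\ge2$,
\begin{align*}
\tfrac1{30}\sqrt m&\le m-\cP^-_{m,n}\le2\sqrt m+\tfrac12\ln m+1,\\
\tfrac1{30}\sqrt m&\le \cP^+_{m,n}-m\le2\sqrt m+\tfrac12\ln m+47 .
\end{align*}
\end{theorem}

Appendix~\ref{ap:uniform} contains the proof. The conjecture \eqref{eq:conj} follows, in a uniform form.

\begin{corollary}
As $m\to\infty$, the ratio $\cP^-_{m,n}/m$ tends to $1$ uniformly over $n\ge2$.
\end{corollary}

\section{Second-order asymptotics}

\subsection{Gaussian MDP reformulation}

\subsubsection{Decoupling of the card types}
Suppose that the guesses of other types carried no information about type $i$. Then the $m-k_i$ unlocated cards of type $i$ would be spread uniformly over the $T-a_i$ positions where $i$ has not been guessed. This suggests comparing the belief with
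\begin{align*}
q_i(t)\deq\frac{m-k_i(t)}{T-a_i(t)},\qquad \hat q_{t+1}\deq q_{\wh Y_{t+1}}(t).
\end{align*}
A relative error of order $1/n$ in each round would add up to $m/n$, which is too large when $n$ grows slowly. The actual error is much smaller.

\begin{lemma}[Decoupling lemma]\label{lm:decouple}
Let $\varepsilon\in(0,1)$, $n\ge2/\varepsilon$ and $t_0\deq\lfloor(1-\varepsilon)T\rfloor$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that under any strategy
\begin{align*}
\sum_{t=1}^{t_0}\E|\hat p_t-\hat q_t|\le C_\varepsilon\Big(\frac{\sqrt m}{n}+\frac1{\sqrt n}\Big).
\end{align*}
\end{lemma}

Appendix~\ref{ap:decouple} contains the proof.

\subsubsection{The Gaussian game}
We now define an MDP with independent types and Gaussian counts.

\begin{definition}
For $K\ge2$, let $(\zeta_{i\ell})_{i,\ell\le K}$ be independent standard normal variables, and let
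\begin{align*}
G_{i\ell}\deq\frac1{\sqrt K}\Big(\zeta_{i\ell}-\frac1K\sum_{j=1}^K\zeta_{ij}\Big).
\end{align*}
In round $\ell=1,\ldots,K$ of the Gaussian game, a player selects a row $i$ based on the earlier observations, and then observes and collects $G_{i\ell}$. The largest expected total is denoted by $c_K$, and $c\deq\sup_{K\ge2}c_K$.
\end{definition}

Each row consists of independent $\mathcal N(0,1/K)$ variables conditioned to have sum zero. So if $a_i$ entries with sum $x_i$ have been collected from row $i$, the next one has conditional law
\begin{align}\label{eq:kernel}
\xi_i\sim\mathcal N\Big(-\frac{x_i}{K-a_i},\ \frac{K-a_i-1}{K(K-a_i)}\Big).
\end{align}
Hence $c_K=V_0(0,0)$, where $V_K\equiv0$ and, with $e_i$ the $i$th unit vector,
\begin{align}\label{eq:dp}
V_\ell(a,x)=\max_i\ \E\big[\xi_i+V_{\ell+1}(a+e_i,x+\xi_ie_i)\big],\qquad \ell=K-1,\ldots,0 .
\end{align}

\subsubsection{Irrelevance of path information}
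The same MDP has a second realization, which we call the \emph{bridge version}. Let $B_1,\ldots,B_K$ be independent standard Brownian bridges on $[0,1]$. The $j$th selection of row $i$ pays $B_i(j/K)-B_i((j-1)/K)$ and reveals the whole path of $B_i$ on $[(j-1)/K,j/K]$. The revealed paths will allow a Gaussian player to simulate a card guesser. By Blackwell's principle of irrelevant information \cite{Blackwell,XG}, they do not change the value.

\begin{lemma}\label{lm:irrelevant}
In the bridge version, the total $\Gamma$ collected by any policy satisfies $|\E[\Gamma]|\le c_K$ and $\E[\Gamma^2]\le9$.
\end{lemma}

Appendix~\ref{ap:irrelevant} contains the proof.

\subsection{Solution in the limit}

\subsubsection{Convergence of the extreme scores}
The Gaussian game determines the second-order term of both scores.

\begin{theorem}\label{th:limit}
As $\min\{m,n\}\to\infty$,
\begin{align*}
\frac{\cP^+_{m,n}-m}{\sqrt m}\to c\qquad\text{and}\qquad\frac{m-\cP^-_{m,n}}{\sqrt m}\to c .
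\end{align*}
\end{theorem}

Appendix~\ref{ap:limit} contains the proof. It also shows that, for any $\eta>0$ and all large $m$ and $n$, one can come within $\eta\sqrt m$ of either extreme while changing the guess a number of times that depends only on $\eta$.

\subsubsection{The constant and the dependence on the number of types}
Let $\beta=0.8399\ldots$ be Shepp's constant, the positive root of
\begin{align*}
\beta=(1-\beta^2)\,e^{\beta^2/2}\int_{-\infty}^\beta e^{-x^2/2}\,{\rm d}x .
\end{align*}

\begin{theorem}\label{th:constant}
We have $\frac23\sqrt{2/\pi}\le c\le\beta$. In particular, $0.53<c<0.84$.
\end{theorem}

Appendix~\ref{ap:constant} contains the proof. For $m=1$, the maximum score is $\sum_{j=1}^n1/j!$ \cite{DG}, which increases with $n$. For $n=2$, it is known \cite{BH,DG} that
\begin{align*}
\cP^+_{m,2}=m-\frac12+2^{2m-1}\binom{2m}{m}^{-1}=m+\frac{\sqrt\pi}2\sqrt m+O(1).
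\end{align*}
Since $\sqrt\pi/2>0.886$, Theorems~\ref{th:limit} and~\ref{th:constant} show that this monotonicity fails for large $m$.

\begin{corollary}\label{co:monotone}
If $\min\{m,n\}$ is sufficiently large, then $\cP^+_{m,n}\le\cP^+_{m,2}-0.04\sqrt m$.
\end{corollary}

\appendix

\section{Proof of Lemma~\ref{lm:belief}}\label{ap:belief}
A feedback sequence of length $t$ determines the first $t$ guesses. It occurs exactly when each position guessed correctly holds the guessed type and each position in $\sM_j$ holds a type other than $j$. Given $\F_t$, the ordering $W$ is thus uniform over the orderings satisfying these constraints, which we call \emph{compatible}.

The stated permutations preserve compatibility. Up to relabeling the drawn positions, the constraints depend only on $(a,k)$, and hence so does $p(t)$. Exchangeability of the undrawn positions gives $p_i(t)=\PP[Y_T=i\mid\F_t]$ for $t<T$, which is a martingale. Finally, $\E[X_s\mid\F_{s-1}]=\hat p_s$, which gives \eqref{eq:score}.

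\section{Proof of Lemma~\ref{lm:negative}}\label{ap:negative}
Write $\per(L_1,\ldots,L_T)$ for the permanent of the matrix with columns $L_1,\ldots,L_T\in\R^T$. Alexandrov's inequality \cite[Chapter~12]{vLW} states that if $L,L_3,\ldots,L_T$ have positive entries and $L'$ is any real vector, then
\begin{align}\label{eq:alexandrov}
\per(L',L,L_3,\ldots,L_T)^2\ge\per(L,L,L_3,\ldots,L_T)\,\per(L',L',L_3,\ldots,L_T).
\end{align}
By continuity it also holds for nonnegative entries.

Let $L_s\in\{0,1\}^T$ indicate the physical cards that the constraint on position $s$ allows. Then $L_u=L_v$, and we call this vector $L$. Let $L'$ be obtained by multiplying each entry of $L$ by the value of $g$ at the type of that card. Letting dots stand for the other $T-2$ columns, the number of compatible orderings is $\per(L,L,\ldots)>0$, and
\begin{align*}
\E[g(Y_u)\mid\F_t]=\E[g(Y_v)\mid\F_t]=\frac{\per(L',L,\ldots)}{\per(L,L,\ldots)},\qquad
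\E[g(Y_u)g(Y_v)\mid\F_t]=\frac{\per(L',L',\ldots)}{\per(L,L,\ldots)} .
\end{align*}
Dividing \eqref{eq:alexandrov} by $\per(L,L,\ldots)^2$ gives the lemma.

\section{Proof of Lemma~\ref{lm:step}}\label{ap:step}
Condition on $\F_t$ throughout, and write $p=p(t)$. Define
\begin{align*}
\Sigma\deq{\rm diag}(p)-pp^\top,\qquad A_{ij}\deq p_ip_j-\PP[Y_T=i,\,Y_{t+1}=j].
\end{align*}
The matrix $A$ is symmetric by exchangeability and positive semidefinite by Lemma~\ref{lm:negative}. For every $g\in\R^n$, viewed as a function of the type,
\begin{align*}
0\le\Var\Big(\sum_{s>t}g(Y_s)\Big)=f\,g^\top\Sigma g-f(f-1)\,g^\top Ag .
\end{align*}
Therefore
\begin{align}\label{eq:sandwich}
0\preceq A\preceq\frac{\Sigma}{f-1}\preceq\frac{\max_ip_i}{f-1}\,I .
\end{align}

Now let $g$ be the indicator of the type $\wh Y_{t+1}$, so that $X_{t+1}=g(Y_{t+1})$ has variance $g^\top\Sigma g$. If this variance is zero, then $p(t+1)=p(t)$ and we are done.

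Otherwise, note that $p_i(t+1)=\PP[Y_T=i\mid X_{t+1}]$ is an affine function of the binary variable $X_{t+1}$. Its covariance with $X_{t+1}$ is $\Cov(\I\{Y_T=i\},g(Y_{t+1}))=-(Ag)_i$, so its variance is $(Ag)_i^2/(g^\top\Sigma g)$. Summing over $i$ and using \eqref{eq:sandwich},
\begin{align*}
\E\|p(t+1)-p\|^2=\frac{g^\top A^2g}{g^\top\Sigma g}\le\|A\|\,\frac{g^\top Ag}{g^\top\Sigma g}\le\frac{\max_ip_i}{(f-1)^2}.
\end{align*}

\section{Proof of Lemma~\ref{lm:distance}}\label{ap:distance}
Let $s_t\deq\sum_{j=T-t}^{T-1}j^{-2}$, so that $s_0=0$ and $s_{t+1}-s_t=(T-t-1)^{-2}$. Martingale increments are orthogonal, and $\max_ip_i(t)\le1/n+\|p(t)-p(0)\|$. Lemma~\ref{lm:step} thus gives
\begin{align*}
y_{t+1}^2\le y_t^2+\Big(\frac1n+y_t\Big)(s_{t+1}-s_t),\qquad y_0=0 .
\end{align*}
Let $F(s)\deq\sqrt{s/n}+s/2$. The function $F(s)^2=s/n+s^{3/2}/\sqrt n+s^2/4$ is convex on $[0,\infty)$, and its derivative is $1/n+\frac32\sqrt{s/n}+s/2\ge1/n+F(s)$. Hence
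\begin{align*}
F(s_{t+1})^2\ge F(s_t)^2+\Big(\frac1n+F(s_t)\Big)(s_{t+1}-s_t),
\end{align*}
and induction gives $y_t\le F(s_t)$. By convexity of $x^{-2}$, we have $s_t\le\int_{f-1/2}^\infty x^{-2}\,{\rm d}x=1/(f-1/2)$, which completes the proof.

\section{Proof of Lemma~\ref{lm:last}}\label{ap:last}
Fix $t<T$, types $i\ne j$, an undrawn position $u$, and a position $v\in\sM_j$. Exchanging the cards at $u$ and $v$ is a bijection from the compatible orderings with $Y_u=i$ to the compatible orderings with $Y_v=i$ and $Y_u\ne j$. Therefore
\begin{align}\label{eq:swap}
\PP[Y_v=i,\ Y_u\ne j\mid\F_t]=p_i .
\end{align}
Let $N_{ji}$ be the number of cards of type $i$ in $\sM_j$, and let $\bar N_{ji}\deq\E[N_{ji}\mid\F_t]$. Each unlocated card of type $i$ is undrawn or lies in some $\sM_j$ with $j\ne i$, so
\begin{align}\label{eq:count}
m-k_i=fp_i+\sum_{j\ne i}\bar N_{ji}.
\end{align}
By \eqref{eq:swap}, $\bar N_{ji}\ge b_jp_i$. Since $f+\sum_{j\ne i}b_j=T-S_t-b_i$, we recover the bound of \cite{DGHS},
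\begin{align}\label{eq:pointwise}
p_i(t)\le\frac{m-k_i}{T-S_t-b_i}.
\end{align}
In particular, $p_i(t)\le4/n$ whenever $S_t\le T/4$ and $a_i(t)\le T/2$.

Call round $t$ \emph{heavy} if $a_{\wh Y_t}(t)>T/2$. This event belongs to $\F_{t-1}$. All heavy rounds guess the same type $J$. Let $\rho$ be the first heavy round, with $\rho=\infty$ if there is none. If round $t$ is not heavy, or if $t=\rho$, then $a_{\wh Y_t}(t-1)\le T/2$, and so
\begin{align}\label{eq:light}
\hat p_t\le\frac4n+\I\{S_{t-1}>T/4\}.
\end{align}

Consider the sum $\sum_{t=1}^TX_t\I\{S_{t-1}\le T/4\}$. The heavy rounds contribute at most $m$ to it. By \eqref{eq:light}, the other rounds contribute at most $4T/n=4m$ in expectation. The sum exceeds $T/4$ whenever $S_T>T/4$, so Markov's inequality gives $\PP[S_T>T/4]\le20/n$.

For $s\le t$, the event $\{\rho=s,J=j\}$ belongs to $\F_{s-1}$. The martingale property of $p_j$ then gives $\E[p_J(t-1)\I\{\rho\le t\}]=\E[\hat p_\rho\I\{\rho\le t\}]$. Applying \eqref{eq:light} twice,
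\begin{align*}
\E[\hat p_t]\le\E\big[\hat p_t\I\{t\text{ is not heavy}\}\big]+\E\big[\hat p_\rho\I\{\rho\le t\}\big]\le2\Big(\frac4n+\frac{20}n\Big)=\frac{48}n .
\end{align*}

\section{Proof of Theorem~\ref{th:uniform}}\label{ap:uniform}
\paragraph{Upper bounds.}
Index the terms on the right side of \eqref{eq:score} by the number $j=1,\ldots,f$ of cards that are undrawn when the guess is made. By Lemma~\ref{lm:last}, each term with $j\le n$ lies in $[-1/n,47/n]$. Each term with $j>n$ has absolute value at most $y_{T-j}$. By convexity,
\begin{align*}
\sum_{j=1}^f\frac1{\sqrt{j-1/2}}\le\int_0^f\frac{{\rm d}x}{\sqrt x}=2\sqrt f,\qquad
\sum_{j=n+1}^T\frac1{2j-1}\le\frac12\int_n^T\frac{{\rm d}x}x=\frac12\ln m .
\end{align*}
Lemma~\ref{lm:distance} now shows that, for any strategy and any $t=T-f$,
\begin{align}\label{eq:tail}
-2\sqrt{f/n}-\tfrac12\ln m-1\ \le\ \E[S_T-S_t]-\frac fn\ \le\ 2\sqrt{f/n}+\tfrac12\ln m+47 .
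\end{align}
Taking $t=0$ gives the two upper bounds.

\paragraph{Lower bounds.}
Guess type $1$ in the first $s\deq\lfloor T/2\rfloor$ rounds, and let $D\deq k_1(s)-s/n$, which has mean zero. Given $\F_s$, the number of undrawn cards of type $1$ is $(T-s)/n-D$. By symmetry, the expected number of undrawn cards of type $2$ is $(T-s)/n+D/(n-1)$.

In all remaining rounds, guess type $1$ if $D<0$ and type $2$ otherwise. The expected score is then at least $m+\E|D|/2$. With the opposite choice, it is at most $m-\E|D|/2$.

It remains to bound $\E|D|$. The count $k_1(s)$ is hypergeometric, with variance
\begin{align*}
v=m\Big(1-\frac1n\Big)\frac{s(T-s)}{T(T-1)}\ge\frac m8\ge\frac18 .
\end{align*}
The corresponding binomial count has variance $\sigma^2=v(T-1)/(T-s)\le2v$, and its fourth central moment is at most $3\sigma^4+\sigma^2$. A convex function of the sample sum has no larger expectation without replacement than with replacement \cite[Theorem~4]{Hoeffding}. Thus $\E[D^4]\le12v^2+2v\le28v^2$. By H\"older's inequality,
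\begin{align*}
\E|D|\ge\frac{v^{3/2}}{(\E[D^4])^{1/2}}\ge\sqrt{\frac{m}{224}}\ge\frac{\sqrt m}{15}.
\end{align*}

\section{Proof of Lemma~\ref{lm:decouple}}\label{ap:decouple}
The value of $C_\varepsilon$ may change from line to line. Fix $t\le t_0$, so that $f\ge\varepsilon T$. By \eqref{eq:count} and Lemma~\ref{lm:distance},
\begin{align}\label{eq:bulk}
p_i(t)\le\frac mf\le\frac1{\varepsilon n}\le\frac12,\qquad y_t\le\frac{C_\varepsilon}{n\sqrt m}.
\end{align}

\paragraph{An approximate equation for the belief.}
Condition on $\F_t$. Let $R_j$ be the number of undrawn cards of type $j$, which has mean $fp_j$. Summing \eqref{eq:swap} over $v\in\sM_j$ and averaging over the undrawn positions $u$ gives $\bar N_{ji}-\E[N_{ji}R_j]/f=b_jp_i$ for $i\ne j$. Equivalently,
\begin{align}\label{eq:cell}
(1-p_j)\bar N_{ji}=b_jp_i+\frac{\Cov(N_{ji},R_j)}f .
\end{align}
By Lemma~\ref{lm:negative}, each of $N_{ji}$ and $R_j$ is a sum of indicators with nonpositive pairwise covariances. Hence $\Var(N_{ji})\le\bar N_{ji}$ and $\Var(R_j)\le fp_j$, and the last term of \eqref{eq:cell} has absolute value at most $(\bar N_{ji}p_j/f)^{1/2}$. Substituting \eqref{eq:cell} into \eqref{eq:count},
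\begin{align*}
m-k_i=p_i\Big(f+\sum_{j\ne i}\frac{b_j}{1-p_j}\Big)+\eta_i,\qquad
|\eta_i|\le2\sum_{j\ne i}\sqrt{\frac{\bar N_{ji}p_j}f}\le2\sqrt{\frac mf}\le\frac2{\sqrt{\varepsilon n}},
\end{align*}
where we used the Cauchy--Schwarz inequality with $\sum_j\bar N_{ji}\le m$ and $\sum_jp_j=1$.

Let $w_j\deq a_jp_j-k_j$. Then $b_j/(1-p_j)=a_j+w_j/(1-p_j)$, and $f+\sum_{j\ne i}a_j=T-a_i$. Therefore
\begin{align*}
(T-a_i)(q_i-p_i)=p_i\sum_{j\ne i}\frac{w_j}{1-p_j}+\eta_i .
\end{align*}
Since $0\le1/(1-p_j)-1\le2p_j$, the sum on the right has absolute value at most
\begin{align*}
H\deq\Big|\sum_jw_j\Big|+3\max_j|w_j| .
\end{align*}
Together with $T-a_i\ge\varepsilon T$ and \eqref{eq:bulk}, this gives
\begin{align}\label{eq:pq}
\max_i|q_i(t)-p_i(t)|\le\frac1{\varepsilon T}\Big(\frac H{\varepsilon n}+\frac2{\sqrt{\varepsilon n}}\Big).
\end{align}

\paragraph{The expectation of $H$.}
We now remove the conditioning. Write $w_j=w_j'-w_j''$, where
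\begin{align*}
w_j'\deq\sum_{s\le t}\I\{\wh Y_s=j\}\big(p_j(t)-p_j(s-1)\big),\qquad
w_j''\deq\sum_{s\le t}\I\{\wh Y_s=j\}(X_s-\hat p_s).
\end{align*}
Orthogonality of martingale increments gives $\E\|p(t)-p(s-1)\|\le y_t$ for $s\le t$. So \eqref{eq:bulk} implies $\E\sum_j|w_j'|\le Ty_t\le C_\varepsilon\sqrt m$. Each $w_j''$ is a sum of martingale differences, and
\begin{align*}
\E\sum_j(w_j'')^2=\E\Big(\sum_jw_j''\Big)^2=\sum_{s\le t}\E[\hat p_s(1-\hat p_s)]\le\frac m\varepsilon .
\end{align*}
Hence $\E[H]\le C_\varepsilon\sqrt m$. Taking expectations in \eqref{eq:pq} and summing over at most $T$ values of $t$ proves the lemma.

\section{Proof of Lemma~\ref{lm:irrelevant}}\label{ap:irrelevant}
The bridges are independent Markov processes. So the next payment has the law \eqref{eq:kernel} even conditionally on all the revealed paths. By \eqref{eq:dp}, the amount collected after $\ell$ rounds plus $V_\ell$ at the current state is a supermartingale, and thus $\E[\Gamma]\le c_K$. Since $(-B_i)_i$ has the same law as $(B_i)_i$, we also have $\E[-\Gamma]\le c_K$.

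For the second moment, let $\theta_i\deq-Kx_i/(K-a_i)$, so that selecting row $i$ pays $\theta_i/K$ in conditional mean. Suppose that row $i$ is selected when $d\deq K-a_i\ge2$. By \eqref{eq:kernel}, the conditional law of the change in $\theta_i$ is
\begin{align}\label{eq:theta}
\mathcal N\Big(0,\frac K{d(d-1)}\Big),
\end{align}
and the other coordinates do not change. In round $r+1$ we have $d\ge K-r$. So after $\ell\le K-1$ rounds,
\begin{align*}
\E\|\theta\|^2\le\sum_{r=0}^{\ell-1}\frac K{(K-r)(K-r-1)}=\frac\ell{K-\ell}.
\end{align*}
The total $\Gamma$ is the sum of the conditional mean payments and a martingale of variance at most $1$. Minkowski's inequality gives
\begin{align*}
(\E[\Gamma^2])^{1/2}\le1+\frac1K\sum_{\ell=0}^{K-1}\sqrt{\frac K{K-\ell}}\le3 .
\end{align*}

\section{Proof of Theorem~\ref{th:limit}}\label{ap:limit}
Limits are taken along an arbitrary sequence with $\min\{m,n\}\to\infty$, unless stated otherwise. Note that $c\le3$ by Lemma~\ref{lm:irrelevant}.

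\subsection{From a Gaussian policy to a guessing strategy}
Fix $K\ge2$ and $\eta>0$. An optimal policy in the Gaussian game selects the row in round $\ell$ by a Borel function of the $\ell-1$ entries observed so far. Under the law of those entries, this function agrees with arbitrarily high probability with a function that is constant on the dyadic cubes of a sufficiently small side length. Every total is bounded in absolute value by the integrable variable $\sum_{i,\ell}|G_{i\ell}|$.

Hence there is a policy made of such piecewise constant functions whose total $\Psi(G)$ satisfies $\E[\Psi(G)]\ge c_K-\eta$. The function $\Psi$ is continuous at every table in which no entry is a dyadic rational, and so it is almost surely continuous at $G$.

For $n\ge K$, cut the deck into $K$ blocks at the positions $\lfloor\ell T/K\rfloor$. For $i,\ell\le K$, let $Q_{i\ell}$ be the number of cards of type $i$ in block $\ell$, and let $\wh G_{i\ell}\deq(Q_{i\ell}-m/K)/\sqrt m$. Guessing type $i$ throughout block $\ell$ scores $Q_{i\ell}$ and reveals it. A guesser can therefore run the policy on the table $\wh G$ or on the table $-\wh G$. The two resulting strategies satisfy, respectively,
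\begin{align}\label{eq:blocks}
\frac{S_T-m}{\sqrt m}=\Psi(\wh G)\qquad\text{and}\qquad\frac{m-S_T}{\sqrt m}=\Psi(-\wh G).
\end{align}

To find the limit of $\wh G$, generate the shuffle by giving the cards independent uniform marks in $[0,1]$ and sorting them. Define $G'$ in the same way as $\wh G$, but with block $\ell$ consisting of the cards whose marks lie in $((\ell-1)/K,\ell/K]$. The rows of $G'$ are independent normalized multinomial vectors. So $G'$ has bounded second moments and converges in law to $G$.

The number of marks in $[0,\ell/K]$ is binomial and independent of the ordering. Its expected distance from $\lfloor\ell T/K\rfloor$ is at most $\sqrt T/2+1$. Each position holds type $i$ with probability $1/n$, and each block has two ends, so
\begin{align*}
\E|\wh G_{i\ell}-G'_{i\ell}|\le\frac{\sqrt T+2}{n\sqrt m}\to0 .
\end{align*}
Thus $\wh G$ is uniformly integrable and converges in law to $G$, and the same holds for $-\wh G$. The expectations of both expressions in \eqref{eq:blocks} tend to $\E[\Psi(G)]$. As $K$ and $\eta$ were arbitrary, both ratios in the theorem have limit inferior at least $c$.

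\subsection{From a guessing strategy to a Gaussian policy}
Fix $\varepsilon\in(0,1)$, let $t_0=\lfloor(1-\varepsilon)T\rfloor$, and assume $n\ge2/\varepsilon$. Take any guessing strategy. The $o(1)$ terms below depend on $\varepsilon$, but are uniform over strategies.

\paragraph{Step 1: expressing the score through martingales.}
For $1\le t\le t_0$, let $d_t\deq T-a_{\wh Y_t}(t-1)$, so that $d_t-1\ge\varepsilon T$. Define
\begin{align*}
\Delta_t\deq-n\sqrt m\,\frac{X_t-\hat p_t}{d_t-1},\qquad
\mu_i\deq\sum_{t\le t_0}\I\{\wh Y_t=i\}\Delta_t,\qquad
\alpha_i\deq\frac{a_i(t_0)}T,\qquad
\Lambda\deq-\sum_i(1-\alpha_i)\mu_i .
\end{align*}
Also let $\nu_i\deq n\sqrt m\,(q_i(t_0)-1/n)$. The identity $k_i-a_i/n=-(T-a_i)(q_i-1/n)$ gives
\begin{align*}
\frac{S_{t_0}-t_0/n}{\sqrt m}=-\sum_i(1-\alpha_i)\nu_i .
\end{align*}
In round $t$, only the coordinate $\wh Y_t$ of $q$ changes, and it changes by $-(X_t-\hat q_t)/(d_t-1)$. Consequently $\sum_i|\nu_i-\mu_i|\le(\varepsilon\sqrt m)^{-1}\sum_{t\le t_0}|\hat p_t-\hat q_t|$. By Lemma~\ref{lm:decouple},
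\begin{align}\label{eq:Lambda}
\frac{\E[S_{t_0}]-t_0/n}{\sqrt m}=\E[\Lambda]+o(1).
\end{align}
The $\Delta_t$ are martingale differences, and \eqref{eq:bulk} implies
\begin{align}\label{eq:moments}
\E[\Delta_t^2\mid\F_{t-1}]=\frac{n^2m\,\hat p_t(1-\hat p_t)}{(d_t-1)^2}\le\frac1{\varepsilon^3T},\qquad
\E[\Delta_t^4\mid\F_{t-1}]\le\frac1{\varepsilon^5mT}.
\end{align}
Hence $\E\|\mu\|^2=\E(\sum_i\mu_i)^2\le\varepsilon^{-3}$. Since $|\Lambda|\le|\sum_i\mu_i|+\|\mu\|$, we also have $\E[\Lambda^2]\le4\varepsilon^{-3}$.

\paragraph{Step 2: generating the feedback from Brownian motions.}
Let $Z_1,\ldots,Z_n$ be independent standard Brownian motions, each with its own clock starting at zero. We generate $X_1,\ldots,X_{t_0}$ one at a time. In round $t$, the feedback generated so far determines $i=\wh Y_t$, $\hat p_t$ and $d_t$. Advance the clock of $Z_i$ until the increment of $Z_i$ in this round first equals
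\begin{align*}
-\frac{n\sqrt m\,(1-\hat p_t)}{d_t-1}\qquad\text{or}\qquad\frac{n\sqrt m\,\hat p_t}{d_t-1}.
\end{align*}
Set $X_t=1$ in the first case and $X_t=0$ in the second. Let $\tau_t$ be the time taken, which is zero if $\hat p_t=0$. Let $\mathcal G_t$ be generated by the path segments run in the first $t$ rounds.

By induction and the strong Markov property, the increments of the $Z_i$ beyond their clocks are independent Brownian motions, independent of $\mathcal G_t$. Thus $\PP[X_t=1\mid\mathcal G_{t-1}]=\hat p_t$, and the generated feedback has the same law as in the card game. The increment in round $t$ is $\Delta_t$. So $\mu_i=Z_i(U_i)$, where $U_i\deq\sum_{t\le t_0}\I\{\wh Y_t=i\}\tau_t$ is the final clock of $Z_i$. The standard moment bounds for Brownian exit times \cite[Section~37]{Bill} state that
\begin{align}\label{eq:exit}
\bar\tau_t\deq\E[\tau_t\mid\mathcal G_{t-1}]=\E[\Delta_t^2\mid\mathcal G_{t-1}],\qquad
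\E[\tau_t^2\mid\mathcal G_{t-1}]\le4\,\E[\Delta_t^4\mid\mathcal G_{t-1}].
\end{align}

\paragraph{Step 3: comparing the clocks with the numbers of guesses.}
Let $u_i\deq\alpha_i/(1-\alpha_i)$. By telescoping,
\begin{align*}
u_i=\sum_{t\le t_0}\I\{\wh Y_t=i\}h_t,\qquad\text{where } h_t\deq\frac T{d_t(d_t-1)}\le\frac1{\varepsilon^2T}.
\end{align*}
We have $\bar\tau_t/h_t=n\hat p_t(1-\hat p_t)d_t/(d_t-1)$. Using \eqref{eq:bulk}, we get
\begin{align*}
|\bar\tau_t-h_t|\le\frac{C_\varepsilon}T\Big(|n\hat p_t-1|+\frac1n\Big),\qquad
\big(\E(n\hat p_t-1)^2\big)^{1/2}\le ny_{t-1}\le\frac{C_\varepsilon}{\sqrt m}.
\end{align*}
So $\sum_t|\bar\tau_t-h_t|$ tends to zero in $L^2$. The remaining part of $U_i-u_i$ is $M_i\deq\sum_t\I\{\wh Y_t=i\}(\tau_t-\bar\tau_t)$, a sum of martingale differences. By \eqref{eq:moments} and \eqref{eq:exit},
\begin{align*}
\E\|M\|^2=\E\Big(\sum_iM_i\Big)^2\le\sum_t\E[\tau_t^2]\le\frac4{\varepsilon^5m}.
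\end{align*}
Combining the two parts,
\begin{align}\label{eq:clocks}
\E\|U-u\|^2+\E\Big(\sum_i(U_i-u_i)\Big)^2=o(1).
\end{align}

The processes $B_i(s)\deq-(1-s)Z_i(s/(1-s))$ are independent standard Brownian bridges. Let $\varphi(x)\deq x/(1+x)$, so that $\alpha_i=\varphi(u_i)$. Define
\begin{align*}
\alpha_i'\deq\varphi(U_i),\qquad\Lambda'\deq\sum_iB_i(\alpha_i')=-\sum_i(1-\alpha_i')\mu_i .
\end{align*}
Since $\varphi$ is $1$-Lipschitz on $[0,\infty)$, the Cauchy--Schwarz inequality and \eqref{eq:clocks} give
\begin{align}\label{eq:LL}
\E|\Lambda'-\Lambda|\le\E\big[\|U-u\|\,\|\mu\|\big]=o(1).
\end{align}
Since $\varphi$ is concave, $\varphi'(u_i)=(1-\alpha_i)^2$ and $\sum_i\alpha_i\le1-\varepsilon$, we also have
\begin{align*}
\sum_i\alpha_i'\le\sum_i\alpha_i+\sum_i(1-\alpha_i)^2(U_i-u_i)\le1-\varepsilon+\Big|\sum_i(U_i-u_i)\Big|+2\|U-u\| .
\end{align*}
By \eqref{eq:clocks}, the event $\mathcal E\deq\{\sum_i\alpha_i'\le1-\varepsilon/2\}$ has probability $1-o(1)$.

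\paragraph{Step 4: running the construction in the Gaussian game.}
Hold $m$ and $n$ fixed, and take $K\ge2n/\varepsilon$. Consider the bridge version with rows $B_1,\ldots,B_n$ and $K-n$ further independent bridges. The player carries out Step 2, and selects row $i$ whenever the construction needs $B_i$ beyond the interval revealed so far. This decision uses only revealed paths. If the construction finishes early, the remaining rounds are spent on row $n+1$. If the $K$ rounds run out first, the game ends there. Let $\Gamma_K$ be the total.

On $\mathcal E$, the construction needs $\sum_i\lceil K\alpha_i'\rceil\le K(1-\varepsilon/2)+n\le K$ rounds, so it finishes, and
\begin{align*}
\Gamma_K=\sum_{i=1}^nB_i\Big(\frac{\lceil K\alpha_i'\rceil}K\Big)+B_{n+1}\Big(1-\sum_{i=1}^n\frac{\lceil K\alpha_i'\rceil}K\Big).
\end{align*}
The last term has conditional mean zero given $B_1,\ldots,B_n$, and these bridges determine $\mathcal E$. By continuity of the paths and dominated convergence, $\E[\Gamma_K\I_{\mathcal E}]\to\E[\Lambda'\I_{\mathcal E}]$ as $K\to\infty$.

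Lemma~\ref{lm:irrelevant} gives $|\E[\Gamma_K\I_{\mathcal E}]|\le c+3\,\PP[\mathcal E^{\rm c}]^{1/2}$ for every such $K$. The same bound therefore holds for $|\E[\Lambda'\I_{\mathcal E}]|$. Letting $m$ and $n$ grow again, and using \eqref{eq:LL},
\begin{align*}
|\E[\Lambda]|\le|\E[\Lambda'\I_{\mathcal E}]|+\E|\Lambda-\Lambda'|+\big(\E[\Lambda^2]\,\PP[\mathcal E^{\rm c}]\big)^{1/2}\le c+o(1).
\end{align*}
Finally, we use \eqref{eq:Lambda} for the first $t_0$ rounds and \eqref{eq:tail} for the remaining $T-t_0\le\varepsilon T+1$ rounds. This gives
\begin{align*}
\frac{|\E[S_T]-m|}{\sqrt m}\le c+2\sqrt\varepsilon+o(1)
\end{align*}
uniformly over strategies. As $\varepsilon$ was arbitrary, both ratios in the theorem have limit superior at most $c$.

\section{Proof of Theorem~\ref{th:constant}}\label{ap:constant}
\paragraph{Lower bound.}
Use the notation of Appendix~\ref{ap:irrelevant}. The player keeps the current row while its $\theta_i$ is positive, and otherwise moves to an unused row. Let $\vartheta_\ell$ be the value of $\theta_i$ for the row selected in round $\ell+1$. By \eqref{eq:theta},
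\begin{align*}
\vartheta_0=0,\qquad\vartheta_{\ell+1}=(\vartheta_\ell+\sigma_\ell\zeta_{\ell+1})^+,\qquad\ell=0,\ldots,K-2,
\end{align*}
where $\zeta_{\ell+1}$ is standard normal and independent of the past, and $\sigma_\ell\ge K^{-1/2}$ is determined by the past.

The operator $(\mathcal Ag)(x)\deq\E[g((x+K^{-1/2}\zeta_1)^+)]$ preserves the class of nondecreasing convex Lipschitz functions. For $g$ in this class, Jensen's inequality gives $\E[g(\vartheta_{\ell+1})]\ge\E[(\mathcal Ag)(\vartheta_\ell)]$. Iterating from the identity function shows that $\E[\vartheta_\ell]$ is at least its value for the recursion in which every $\sigma_\ell$ equals $K^{-1/2}$. By time reversal, the $\ell$th term of that recursion has the law of the maximum of a random walk. Hence
\begin{align*}
\E[\vartheta_\ell]\ge\frac1{\sqrt K}\,\E\Big[\max_{0\le j\le\ell}(\zeta_1+\cdots+\zeta_j)\Big]
=\frac1{\sqrt K}\sum_{j=1}^\ell\frac{\E[(\zeta_1+\cdots+\zeta_j)^+]}j
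=\frac1{\sqrt{2\pi K}}\sum_{j=1}^\ell\frac1{\sqrt j},
\end{align*}
where the first equality is Kac's formula \cite{Kac}. The expected total is $K^{-1}\sum_{\ell=0}^{K-1}\E[\vartheta_\ell]$. Letting $K\to\infty$ gives
\begin{align*}
c\ge\int_0^1\sqrt{2s/\pi}\,{\rm d}s=\tfrac23\sqrt{2/\pi}.
\end{align*}

\paragraph{Upper bound.}
Shepp \cite{Shepp} considered stopping a Brownian bridge that ends at $0$ at time $1$ so as to maximize its expected value. He showed that it is optimal to stop at the first time $s$ at which the bridge is at least $\beta\sqrt{1-s}$. For a standard bridge $B$, the process $B(s)+\beta(1-s)$ is a bridge from $\beta$ to $0$, so stopping it immediately is optimal. Therefore
\begin{align}\label{eq:shepp}
\E[B(\tau)]\le\beta\,\E[\tau]\qquad\text{for every stopping time }\tau\le1 .
\end{align}

Run an optimal policy of \eqref{eq:dp} in the bridge version, and let $a_i$ be the final number of selections of row $i$. The event $\{a_i\le j\}$ is determined by the other rows and by $B_i$ on $[0,j/K]$. So, conditionally on the other rows, $a_i/K$ is a stopping time of $B_i$. Applying \eqref{eq:shepp} to each row and using $\sum_ia_i=K$,
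\begin{align*}
c_K=\sum_i\E[B_i(a_i/K)]\le\beta\sum_i\E[a_i/K]=\beta .
\end{align*}

\begin{thebibliography}{99}
\bibitem{Bill} P. Billingsley, \emph{Probability and Measure}, 3rd ed. Wiley, 1995.
\bibitem{Blackwell} D. Blackwell, ``Memoryless strategies in finite-stage dynamic programming,'' \emph{Annals of Mathematical Statistics}, vol.~35, 1964.
\bibitem{BH} D. Blackwell and J. L. Hodges, Jr., ``Design for the control of selection bias,'' \emph{Annals of Mathematical Statistics}, vol.~28, 1957.
\bibitem{CE} Y. Chen and R. Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2022.
\bibitem{CDGM} F. R. K. Chung, P. Diaconis, R. L. Graham, and C. L. Mallows, ``On the permanents of complements of the direct sum of identity matrices,'' \emph{Advances in Applied Mathematics}, vol.~2, 1981.
\bibitem{DG} P. Diaconis and R. Graham, ``The analysis of sequential experiments with feedback to subjects,'' \emph{Annals of Statistics}, vol.~9, 1981.
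\bibitem{DGHS} P. Diaconis, R. Graham, X. He, and S. Spiro, ``Card guessing with partial feedback,'' \emph{Combinatorics, Probability and Computing}, vol.~31, 2022.
\bibitem{DGS} P. Diaconis, R. Graham, and S. Spiro, ``Guessing about guessing: Practical strategies for card guessing with feedback,'' \emph{American Mathematical Monthly}, vol.~129, 2022.
\bibitem{HO} J. He and A. Ottolini, ``Card guessing and the birthday problem for sampling without replacement,'' \emph{Annals of Applied Probability}, vol.~33, 2023.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, 1963.
\bibitem{Kac} M. Kac, ``Toeplitz matrices, translation kernels and a related problem in probability theory,'' \emph{Duke Mathematical Journal}, vol.~21, 1954.
\bibitem{vLW} J. H. van Lint and R. M. Wilson, \emph{A Course in Combinatorics}, 2nd ed. Cambridge University Press, 2001.
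\bibitem{Nie} Z. Nie, ``The number of correct guesses with partial feedback,'' arXiv preprint, 2022.
\bibitem{OS} A. Ottolini and S. Steinerberger, ``Guessing cards with complete feedback,'' \emph{Advances in Applied Mathematics}, vol.~150, 2023.
\bibitem{Shepp} L. A. Shepp, ``Explicit solutions to some problems of optimal stopping,'' \emph{Annals of Mathematical Statistics}, vol.~40, 1969.
\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{Journal of Applied Probability}, vol.~25A, 1988.
\bibitem{Xu} A. Xu, ``Dynamic inference,'' arXiv:2111.14746, 2021.
\bibitem{XG} A. Xu and P. Guan, ``Bayesian learning for dynamic inference,'' arXiv:2301.00032, 2023.
\end{thebibliography}

\end{document}
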